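# Which Moments Are Free? Continual Release of Higher Moments with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Moment Estimation releases the second moment of a data stream without increasing the privacy budget or the noise on the first moment. We determine which other statistics can be released on these terms. Even moments can, with error $O(\log n)$ on streams of length $n$. For odd moments of order at least three, in dimension at least two, every mechanism has error polynomial in $n$ under both standard factorizations of the first moment. Under Gaussian differential privacy, the optimal error is $\Theta(n^{1/2})$ for the trivial factorization and $\Theta(n^{1/4}\log^{1/2}n)$ for the square root factorization. If only a single $(\epsilon,\delta)$ guarantee must be preserved, the first rate drops to $\Theta(n^{1/3})$. In dimension at least four, the second exponent remains $1/4$.

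## 1 Introduction

The Gaussian mechanism calibrates its noise to the worst pair of neighboring inputs, so other pairs leave part of the privacy budget unused. Kalinin, Upadhyay and Lampert [1] exploit this for streams of vectors in the unit ball. Their *Joint Moment Estimation (JME)* releases the running second moment *for free*: neither the privacy guarantee nor the noise on the first moment changes.

Is the third moment free as well? It describes the skewness of the data, and it is the next input that a method of moments needs. A sensitivity calculation cannot settle the question, because it covers only one family of mechanisms. We therefore allow any mechanism to accompany the first moment. It may be biased or nonlinear, and it may look at the noise added to the first moment.

The answer depends on parity. The table gives the best possible root mean squared error for the running sums of a moment, in fixed dimension $d\ge2$.

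| First moment | Guarantee preserved | Even order | Odd order $\ge 3$ |
|---|---|---|---|
| trivial factorization | Gaussian DP | $O(\log n)$ | $\Theta(n^{1/2})$ |
| trivial factorization | one pair $(\epsilon,\delta)$ | $O(\log n)$ | $\Theta(n^{1/3})$ |
| square root factorization | Gaussian DP | $O(\log n)$ | $\Theta(n^{1/4}\log^{1/2}n)$ |
| square root factorization, $d\ge4$ | one pair $(\epsilon,\delta)$ | $O(\log n)$ | $\widetilde\Theta(n^{1/4})$ |

The last column applies to every Lipschitz statistic whose odd part is nonlinear on the unit sphere. On its own, such a statistic can be released with error $O(\log n)$. The polynomial error is thus caused by having to leave the first moment intact.

## 2 Background

A stream is a matrix $X$ with rows $x_1,\dots,x_n$ in the unit ball $B\subset\mathbb R^d$. It is fixed in advance, and neighboring streams differ in one row. Given a Lipschitz function $f:B\to[-1,1]$, we want to estimate
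$$F_t=\sum_{i\le t}f(x_i),\qquad t=1,\dots,n.$$
Constants in $O(\cdot)$ and $\lesssim$ may depend on $f$, $d\ge2$, $\epsilon>0$ and $\delta\in(0,1)$.

Let $f_o(x)=(f(x)-f(-x))/2$. We call $f$ **skew** if $f_o$ does not agree with a linear function on the sphere $S^{d-1}$. For odd $k\ge3$, the diagonal entries of $x^{\otimes k}$ are skew. A function that is not skew is the sum of a linear function and a function that is even on the sphere.

**Privacy.** Put $H_z(P\|Q)=\sup_E[P(E)-zQ(E)]$. A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ for its outputs on neighbors. For Gaussians with equal covariance at Mahalanobis distance $\nu$, this divergence is [2]
$$\delta_\epsilon(\nu)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\Phi(-\nu/2-\epsilon/\nu),\qquad \delta_\epsilon'(\nu)=\Phi'(\nu/2-\epsilon/\nu)\in(0,1).$$
Define $\mu$ by $\delta_\epsilon(\mu)=\delta$. A mechanism satisfies $\mu$-*Gaussian DP* ($\mu$-GDP) if its outputs on any two neighbors are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [3]. This implies $(\epsilon,\delta)$-DP and bounds the KL divergence by $\mu^2/2$.

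**The first moment.** Let $A$ be the prefix sum matrix. Let $C$ be invertible and lower triangular, with columns $c_i$ of nonincreasing norm. The matrix mechanism [4] publishes $AC^{-1}Y$, or equivalently
$$Y=CX+Z,\qquad Z\sim\mathcal N(0,\sigma^2)^{n\times d},\qquad\sigma=2\|c_1\|/\mu.$$
We write $\mu_i=2\|c_i\|/\sigma$ and call $\eta_i=1-\mu_i^2/\mu^2$ the *slack* of record $i$.

The *trivial factorization* is $C=I$. The *square root factorization* $C=A^{1/2}$ [5] has entries $C_{ti}=\gamma_{t-i}$, where $\gamma_j=4^{-j}\binom{2j}{j}$ is decreasing and $\frac1{4j}\le\gamma_j^2\le\frac1{\pi j}$ for $j\ge1$. With $\Lambda=\sum_{j<n}\gamma_j^2=\Theta(\log n)$, it satisfies
$$\eta_i\ge\frac{i-1}{4n\Lambda},\qquad \eta_i\le\frac{i}{n\Lambda}\ \text{ for } i\le n/2,\qquad\|C^{-1}\|_{\rm op}\le2.\tag{1}$$
The last bound is the absolute sum of the Taylor coefficients of $\sqrt{1-z}$.

**Definition 2.1.** An *extension* is a Markov kernel $K(X,Y)$ that outputs estimates $\hat F_1,\dots,\hat F_n$. It is **free** if $(Y,\hat F)$ is $(\epsilon,\delta)$-DP, and **strongly free** if $(Y,\hat F)$ is $\mu$-GDP. Its error is
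$$\mathrm{err}=\sup_X\Big(\frac1n\sum_{t}\mathbb E(\hat F_t-F_t)^2\Big)^{1/2}.$$

JME is strongly free. Our algorithms are online, while our lower bounds also cover offline extensions. The algorithms can handle any fixed number of statistics together, such as the entries of a moment tensor, if their additional noise is multiplied by a constant.

## 3 Higher Moment Estimation (HME)

HME starts from the identity
$$f(x)=\langle x,g(x)\rangle+h(x),\qquad g(x)=xf_o(x),\quad h(x)=f(x)-\|x\|^2f_o(x).$$
Both $g$ and $h$ are even on the sphere, which makes them free. Combined with the noisy data, they give good estimates over short intervals. For long intervals, HME spends the slack on binary tree counters [6, 7].

Split time into blocks of length $m=\lceil\sqrt n\rceil$, numbered from $0$. *Epoch* $k\ge0$ consists of blocks $2^k,\dots,2^{k+1}-1$, and its *nodes* are the dyadic groups of these blocks.

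> **Algorithm 1: HME**
>
> **Input:** the stream, the release $Y$, and a Lipschitz constant $L$ of $(g,h)$.
>
> For $t=1,\dots,n$:
> 1. Let $\hat x_t$ be row $t$ of $C^{-1}Y$.
> 2. Set $(\hat g_t,\hat h_t)=(g(x_t),h(x_t))+\mathcal N(0,16L^2\mu^{-2}I)$ and $\tilde f_t=\langle\hat x_t,\hat g_t\rangle+\hat h_t$.
> 3. For each node $J$ that ends at $t$, store $\sum_{i\in J}f(x_i)+\mathcal N(0,v_k)$, where $k$ is its epoch and $v_k=32(k+1)n\Lambda/(\mu^22^km)$.
> 4. Partition the completed blocks other than block $0$ into as few nodes as possible. **Yield** the sum of their stored values, plus $\tilde f_i$ for every remaining $i\le t$.

**Properties of HME.** We begin with the even case.

**Theorem 3.1 (Even moments).**

(a) For finitely many weights $\lambda_k\ge0$ with $k\ge2$, the map $x\mapsto(x,(\sqrt{\lambda_k}\,x^{\otimes k})_k)$ has the same sensitivity as $x\mapsto x$ if and only if all odd weights vanish and $\sum_kk\lambda_k\le1$.

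(b) If $f$ is even on the sphere, then for every $C$ there is a strongly free extension with error $O(\log n)$.

JME corresponds to $\lambda_2=1/2$ in (a).

**Theorem 3.2 (Privacy and utility of HME).** For $C=A^{1/2}$, HME is unbiased, strongly free, and has error $O(n^{1/4}\log^{1/2}n)$. For $C=I$, the estimate $\sum_{i\le t}\tilde f_i$ is unbiased, strongly free, and has error $O(n^{1/2})$.

A single $(\epsilon,\delta)$ guarantee leaves more room. Let $C=I$, so that $y_i=x_i+Z_i$. The realized privacy loss between $x$ and $-x$ is $2\langle x,y\rangle/\sigma^2$. Define its *margin*
$$m(x,y)=\min\big\{1,\ \big|\,|2\langle x,y\rangle/\sigma^2|-\epsilon\,\big|\big\}.$$
An additional loss smaller than the margin cannot move the total across $\pm\epsilon$. The *margin variant* of HME drops records with small margin and feeds the others to a Laplace counter. Appendix A.3 gives its parameters.

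**Theorem 3.3 (Margin variant).** For $C=I$, there is an unbiased free extension with error $O(n^{1/3})$.

*Proof sketch of Theorems 3.1–3.3.* The privacy of even statistics follows from the next lemma.

**Lemma 3.4 (Joint sensitivity).** If $\phi:B\to\mathbb R^p$ is $L$-Lipschitz and even on the sphere, then $\|\phi(x)-\phi(x')\|^2\le2L^2(4-\|x-x'\|^2)$.

In HME, the products contribute variance $O(m\log n)$ and the nodes contribute $O(n\log n/m)$. In the margin variant, dropping margins below $w$ costs variance $O(nw)$ and permits noise of variance $O(w^{-2})$. Balancing each pair gives the rates. Full proofs are in Appendix A. ∎

### 3.1 Comparison with alternative techniques

The following bound applies to every alternative.

**Theorem 3.5 (Lower bound).** Let $f$ be skew. Consider any $C$, any noise level $\sigma\ge2\|c_1\|/\mu$, and any $1\le\tau\le n/2$.

(a) Every strongly free extension has $1+\mathrm{err}\gtrsim\min\{\tau^{1/2},\eta_\tau^{-1/2}\}$.

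(b) Every free extension has $1+\mathrm{err}\gtrsim\min\{\tau^{1/3},\eta_\tau^{-1/2}\}$.

(c) Suppose that $d\ge4$ and $\langle c_i,c_j\rangle\ge\rho\|c_1\|^2$ for all $i,j\le\tau$, with $\rho>0$. Then the bound in (a) holds for every free extension, with a constant that also depends on $\rho$.

*Proof sketch.* Negating a unit record nearly exhausts its budget. Given $Y$, a strongly free extension must therefore almost ignore the change. A free extension must do so when the realized loss is close to $\pm\epsilon$. We arrange such sign changes along closed polygons. Linear statistics sum to zero around a polygon, but a skew statistic does not, so the extension cannot track it. ∎

**Post-processing (PP).** For $C=I$, debiased polynomials of the $y_i$ estimate any fixed moment with error $O(\sqrt n)$. By part (a), PP has the optimal order among strongly free methods for odd moments of order at least three. For even moments it is far from optimal.

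**Independent Moment Estimation (IME).** One can instead pay for a statistic by multiplying the variance of the first moment by $1+\eta$. Splitting the budget then gives error $O(\eta^{-1/2}\log n)$. For either factorization and $n^{-1/2}\le\eta\le1$, part (a) with $\tau=\lceil1/\eta\rceil$ and (1) give $1+\mathrm{err}\gtrsim\eta^{-1/2}$. For skew statistics under GDP, no joint mechanism therefore improves on IME by more than a logarithmic factor in this range.

## 4 Applications

We apply these results to the two factorizations used in [1].

**Independent noise.** Here all slacks vanish. Theorems 3.2, 3.3 and 3.5 with $\tau=\lfloor n/2\rfloor$ give the following.

**Theorem 4.1.** For $C=I$ and skew $f$, the optimal error is $\Theta(n^{1/2})$ among strongly free extensions and $\Theta(n^{1/3})$ among free extensions. Both lower bounds hold for every $C$ with equal column norms.

**Correlated noise.** The square root factorization has slack, and HME uses it optimally.

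**Theorem 4.2.** Let $C=A^{1/2}$. If $f$ is not skew, it has a strongly free extension with error $O(\log n)$. If $f$ is skew, then:

(a) the optimal error of a strongly free extension is $\Theta(n^{1/4}\log^{1/2}n)$;

(b) every free extension has error $\Omega((n\log n)^{1/4})$ if $d\ge4$, and $\Omega((n\log n)^{1/5})$ if $d\in\{2,3\}$.

Normalizing the columns of $A^{1/2}$ thus has a cost. It raises the strongly free error of the third moment from $\widetilde\Theta(n^{1/4})$ to $\Omega(n^{1/2})$.

## 5 Related works

The closest work is [1], whose sensitivity calculation Theorem 3.1 extends. For scalar data in the add-remove model, Kulesza et al. [8] and Fitzsimons et al. [9] obtain a count together with a sum. Takakura et al. [10] release all lower scalar moments without increasing the error of the highest one; see also [11]. Ding et al. [12] extract free information from selection mechanisms. These works construct free queries. We know of no earlier lower bound for arbitrary mechanisms that accompany a fixed Gaussian release of the mean.

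Lower bounds for unbiased mean estimation [13] and continual counting [14, 15, 16] concern a query that has the whole budget. For running sums they are polylogarithmic in $n$. Our Lemma A.2 adapts the summation by parts behind the fingerprinting lemma [17]. Recovering budget from the realized output, as our margin variant does, is related to the a posteriori accounting of Hartmann et al. [18]. Our margin also depends on the private record, so it needs a separate privacy proof.

## 6 Summary and Discussion

Privacy for free extends from the second moment to all even moments. Skew statistics require polynomial error, with an exponent that depends on the factorization and the privacy notion.

One case is not fully resolved. For the square root factorization under a single $(\epsilon,\delta)$ guarantee, our bounds differ by $(\log n)^{1/4}$ when $d\ge4$. For $d\in\{2,3\}$, they only place the exponent in $[1/5,1/4]$. We have also not tracked the dependence on $d$, $\epsilon$ and $\delta$, and the constants in the lower bounds can be very small.

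## References

[1] N. P. Kalinin, J. Upadhyay, C. H. Lampert. Continual release moment estimation with differential privacy. arXiv:2502.06597.

[2] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.

[3] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.

[4] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism. VLDB Journal, 2015.

[5] H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. ICML 2023.

[6] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[7] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[8] A. Kulesza, A. T. Suresh, Y. Wang. Mean estimation in the add-remove model of differential privacy. ICML 2024.

[9] J. Fitzsimons, J. Honaker, M. Shoemate, V. Singhal. Private means and the curious incident of the free lunch. arXiv:2408.10438.

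[10] S. Takakura, S. P. Liew, S. Hasegawa. Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919.

[11] S. Takakura. Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.

[12] Z. Ding, Y. Wang, D. Zhang, D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773.

[13] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[14] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023.

[15] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[16] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

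[17] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA 2017.

[18] V. Hartmann, V. Bindschaedler, A. Bentkamp, R. West. Privacy accounting εconomics: Improving differential privacy composition via a posteriori bounds. arXiv:2205.03470.

## A Proofs of the main theorems

In A.1–A.3, the neighbors have records $x,x'$ at position $i$, and $r=\|x-x'\|$. The release $Y$ uses squared Mahalanobis distance $\mu^2(1-\eta_i)r^2/4$. Out of the budget $\mu^2$, this leaves at least
$$\mu^2\max\{1-r^2/4,\ \eta_i\}\ \ge\ \mu^2(4-r^2)/8+\mu^2\eta_i/2.\tag{2}$$

### A.1 Proof of Lemma 3.4 and Theorem 3.1

For $r>0$, put $u=(x-x')/r$. Since $\phi(u)=\phi(-u)$,
$$\|\phi(x)-\phi(x')\|^2\le2L^2\big(\|x-u\|^2+\|x'+u\|^2\big)\le2L^2(4-2r)\le2L^2(4-r^2).$$

For (a), let $p=\langle x,x'\rangle$. For even $k$, Bernoulli's inequality gives $1-p^k\le k(1+p)$. Under the stated conditions, the squared distance between the images is at most
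$$2-2p+2\sum_k\lambda_k(1-p^k)\le4.$$
Conversely, the left side is the exact squared distance for unit vectors. Setting $p=-1$ forces the odd weights to vanish. Letting $p\downarrow-1$ then gives $\sum_kk\lambda_k\le1$.

For (b), let $f$ be $L$-Lipschitz. Release $A^{1/2}(f(x_i))_i$ with Gaussian noise of variance $8L^2\Lambda/\mu^2$. By the lemma, this uses at most $\mu^2(1-r^2/4)$, which (2) allows. Multiplying by $A^{1/2}$ gives unbiased estimates with variance at most $8L^2\Lambda^2/\mu^2$. ∎

### A.2 Proof of Theorem 3.2

By Lemma 3.4, the values $(\hat g_t,\hat h_t)$ use at most $\mu^2(4-r^2)/8$. A record in epoch $k$ lies in $k+1$ nodes. By (1), these use at most
$$4(k+1)/v_k=\mu^22^km/(8n\Lambda)\le\mu^2\eta_i/2.$$
Privacy follows from (2). For $C=I$, no nodes are used.

For any interval $J$,
$$\sum_{i\in J}(\tilde f_i-f(x_i))=\sum_{i\in J}\langle\hat x_i-x_i,g(x_i)\rangle+\sum_{i\in J}\langle\hat x_i,\hat g_i-g(x_i)\rangle+\sum_{i\in J}(\hat h_i-h(x_i)).$$
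Each sum has mean zero and variance $O((1+\sigma^2\|C^{-1}\|_{\rm op}^2)|J|)$. This proves the claim for $C=I$.

For $C=A^{1/2}$, an output uses two such intervals of length at most $m$, and at most $k+1$ nodes from epoch $k$. Its variance is $O(m\Lambda)+\sum_k(k+1)v_k=O(\sqrt n\log n)$. ∎

### A.3 Proof of Theorem 3.3

**Construction.** Let $p_w(x)=\Pr[m(x,y)\ge w]$ for $y\sim\mathcal N(x,\sigma^2I)$. The variable $2\langle x,y\rangle/\sigma^2$ has law $\mathcal N(\nu^2/2,\nu^2)$ with $\nu=\mu\|x\|$. Its density within $\epsilon/2$ of $\pm\epsilon$ is bounded uniformly in $x$. Hence there is $w_0\in(0,1)$ such that $1-p_w(x)\lesssim w$ and $p_w(x)\ge1/2$ for all $x$ and all $w\le w_0$.

For $0\le k\le\lceil\log_2n\rceil$, put $n_k=2^{\lceil\log_2n\rceil-k}$ and $w_k=w_0n_k^{-1/3}$. Let $\kappa\le1/4$ be a small constant. For each dyadic interval $J$ of length $n_k$, release
$$\sum_{i\in J}\frac{f(x_i)\mathbf 1\{m(x_i,y_i)\ge w_k\}}{p_{w_k}(x_i)}+\mathrm{Lap}\Big(\frac{4(k+1)^2}{\kappa w_k}\Big).$$
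This is unbiased and has standard deviation $O((k+1)^2n_k^{1/3})$. A prefix uses at most one interval per level, so the error is $O(n^{1/3})$.

**Privacy.** Write $y=y_i$. Let $\ell=(\|y-x'\|^2-\|y-x\|^2)/(2\sigma^2)$ be the privacy loss of $Y$. A summand at level $k$ is at most $2m(x,y)/w_k$ in absolute value. Given $Y$, the loss of the Laplace releases is therefore at most
$$\xi=\kappa\,(m(x,y)+m(x',y))\le2\kappa$$
in absolute value.

The divergence $H_{e^\epsilon}$ of the joint outputs is the expectation of $H_{e^{\epsilon-\ell}}$ of the conditional outputs. The latter equals $(1-e^{\epsilon-\ell})_+$ if $|\ell-\epsilon|\ge\xi$, and it never exceeds that value by more than $\xi$. So the joint divergence is at most
$$\delta_\epsilon(\mu r/2)+\mathbb E\big[\xi\,\mathbf 1\{|\ell-\epsilon|<\xi\}\big].\tag{3}$$
For $r\le1$, this is at most $\delta_\epsilon(\mu/2)+2\kappa\le\delta$ when $\kappa$ is small.

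Now let $r\ge1$ and $s=\|x+x'\|$. Since $s^2\le4-r^2$, we have $\delta-\delta_\epsilon(\mu r/2)\gtrsim2-r\ge s^2/4$.

Both $2\langle x,y\rangle/\sigma^2$ and $-2\langle x',y\rangle/\sigma^2$ lie within $s(1+\|y\|)/\sigma^2$ of $\ell$. Thus
$$\xi\le2\kappa|\ell-\epsilon|+2\kappa s(1+\|y\|)/\sigma^2.$$
On the event in (3), the first term is at most $\xi/2$, and the component of $y$ along $x-x'$ is bounded. There $\xi\lesssim\kappa s(1+\|y^\perp\|)$, where $y^\perp$ is the orthogonal component. The loss $\ell$ is independent of $y^\perp$ and has bounded density. The expectation in (3) is therefore $O(\kappa^2s^2)$, and a small $\kappa$ makes (3) at most $\delta$. ∎

### A.4 Proof of Theorem 3.5

We use four lemmas, proved in Appendix B. The first describes what privacy forces on an extension.

**Lemma A.1 (Sign changes).** Let $X'$ arise from $X$ by negating a unit record $x_i$. Let $Y$ be generated from $X$, let $\ell$ be its privacy loss against $X'$, and let $\Delta=\mathrm{TV}(K(X,Y),K(X',Y))$.

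(a) If $K$ is strongly free, then $\mathbb E\Delta^2\le\mu^2\eta_i/4$.

(b) If $K$ is free, $\mu_i\ge\mu/2$ and $w\le1$, then $\mathbb E[\Delta\mathbf 1\{|\ell-\epsilon|\le w\}]\lesssim w^2+\eta_i$.

The second turns this into an error bound. Consider a probability space carrying $(X,Y)$, with finitely many involutions $\iota_j$ that fix $Y$. A *flow* is a family of integrable variables $a_j$ with $\mathbb E[a_j\,(W\circ\iota_j)]=-\mathbb E[a_jW]$ for all bounded $W$. Fix $t$ and put $F=F_t$. Let $\Delta_j$ be the total variation distance between $K$ and $K\circ\iota_j$, and define
$$G=\sum_j\mathbb E[a_j(F-F\circ\iota_j)],\qquad V=\mathbb E\Big|\sum_ja_j\Big|,\qquad Q=\sum_j\mathbb E[|a_j|\Delta_j].$$

**Lemma A.2 (Flow inequality).** Suppose that $G>0$ and $|F-F\circ\iota_j|\le D$. Suppose also that $\sum_j|a_j|\le S_1+S_2$, with $S_1,S_2\ge0$, $(\mathbb ES_1^2)^{1/2}\le\kappa G/D$ and $\mathbb ES_2\le G/(4D)$. Then $\mathcal E=(\mathbb E(\hat F_t-F)^2)^{1/2}$ satisfies
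$$D+4\kappa\mathcal E\ge\frac{G}{4(V+Q)}.$$

The remaining two lemmas construct flows for a skew $f$.

**Lemma A.3 (Polygons).** For $s>0$ and all sufficiently large $r$, there is a closed polygon with unit steps $v_1,\dots,v_8$ that depends continuously on $(r,s)$ and has the following properties. Each edge joins a vertex of squared norm $r^2$ to one of squared norm $r^2\pm s$. The sum $\Gamma(r,s,O)=\sum_lf_o(Ov_l)$ is nonzero for some orthogonal matrix $O$.

**Lemma A.4 (Local flow).** There are positive constants $R<R'$, $w_1$ and $\nu_1<\mu$ such that the following holds for $\nu\in[\nu_1,\mu]$ and $0<w\le w_1$. Let $\mathcal A$ consist of the $(q,x)\in\mathbb R^d\times S^{d-1}$ with
$$\|q\|,\|q+x\|\in[R,R'],\qquad\Big|\,\tfrac{\nu^2}2\big|\|q+x\|^2-\|q\|^2\big|-\epsilon\,\Big|\le w.$$
Then $|\langle q,x\rangle|\le\|q\|/2$ on $\mathcal A$. Moreover, there is a function $\alpha$ with $|\alpha|\lesssim\mathbf 1_{\mathcal A}$ such that, almost everywhere,
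$$\alpha(q+x,-x)=-\alpha(q,x),\qquad\int\alpha(q,x)\,dx=0,$$
and $\iint\alpha(q,x)f_o(x)\,dq\,dx\gtrsim w$. Here $dx$ is the uniform probability measure.

**The basic flow.** We may assume that $\tau$ is large and $\eta_\tau$ is small, since the theorem is otherwise trivial. Draw $x_1,\dots,x_\tau$ independently and uniformly from the sphere, and set the other records to zero. It suffices to bound $\mathcal E$ for each $t\ge\tau$, because these are at least half of all times.

Let $\iota_j$ negate $x_j$ and replace $Z$ by $Z+2c_jx_j^\top$. This fixes $Y$. Put
$$q_j=Z^\top c_j/(2\|c_j\|^2)\sim\mathcal N(0,\mu_j^{-2}I),$$
and let $\pi_j$ be its density. The map $\iota_j$ sends $(q_j,x_j)$ to $(q_j+x_j,-x_j)$, which preserves $dq\,dx$. It fixes the other records and the part of $Z$ orthogonal to $c_j$. The privacy loss of this sign change is $\ell_j=\frac{\mu_j^2}{2}(\|q_j+x_j\|^2-\|q_j\|^2)$.

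Apply Lemma A.4 with $\nu=\mu_j$, and set
$$a_j=\alpha(q_j,x_j)/\pi_j(q_j),\qquad\psi_j=\mathbf 1_{\mathcal A}(q_j,x_j)/\pi_j(q_j).$$
Then $(a_j)$ is a flow, $|a_j|\lesssim\psi_j\lesssim1$, and
$$\mathbb E[\psi_j\,(W\circ\iota_j)]=\mathbb E[\psi_jW].\tag{4}$$

Write $T=\sum_ja_j$ and $S=\sum_j\psi_j$. Given $Z$, the pairs $(a_j,\psi_j)$ are independent and $a_j$ has mean zero. Also $\mathbb E[\psi_j\mid Z]\lesssim w$, because $\psi_j\neq0$ confines $x_j$ to two bands of width $O(w)$ away from the poles. For $\tau w\ge1$, we obtain
$$G\gtrsim\tau w,\qquad V\lesssim\sqrt{\tau w},\qquad\mathbb ES^2\lesssim(\tau w)^2.$$
So Lemma A.2 applies with $D=2$, $S_2=0$ and $\kappa=O(1)$.

**Part (a).** Take $w=w_1$. Lemma A.1(a) gives $Q\lesssim\tau\sqrt{\eta_\tau}$, and the claim follows.

**Part (b).** The map $\iota_j$ negates $\ell_j$ and fixes $\Delta_j$. By (4) and Lemma A.1(b),
$$Q\lesssim\sum_j\mathbb E[\psi_j\Delta_j]\lesssim\tau(w^2+\eta_\tau).\tag{5}$$
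Take $w=\max\{\tau^{-1/3},\eta_\tau^{1/2}\}$. Then $V+Q\lesssim\tau w^2$, so $1+\mathcal E\gtrsim1/w$.

**Part (c).** Take $w=\max\{\tau^{-1/2},\eta_\tau^{1/2}\}$. We reduce $V$ by spreading $T$ over neighboring states. Define
$$\bar S=1+\mathbb E[S\mid Z],\qquad U=T/\bar S,\qquad a_j'=a_j-\psi_j\,(U-U\circ\iota_j).$$
By (4), $(a_j')$ is a flow. Denote its quantities by $G',V',Q'$.

Given $Z$, independence shows that $T^2$ and $(S-\bar S)^2$ have mean $O(\bar S)$, while $T^4$ and $S^2$ have mean $O(\bar S^2)$. Hence $\mathbb E[SU^2]\lesssim1$ and
$$\sum_j\mathbb E|a_j'-a_j|\le2\,\mathbb E[S|U|]\lesssim\sqrt{\tau w}.$$
Since $\tau w$ is large, $G'\gtrsim\tau w$, and Lemma A.2 applies with $S_2=\sum_j|a_j'-a_j|$. From $|U|\Delta_j\le\Delta_j+U^2$, (4) and (5), we get $Q'\lesssim\tau w^2$. It remains to prove
$$V'\lesssim1+w\sqrt\tau,\tag{6}$$
since then $V'\lesssim\tau w^2$ and again $1+\mathcal E\gtrsim1/w$.

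Put $u_{ij}=\psi_j\cdot\big((a_i/\bar S)\circ\iota_j\big)$, so that
$$\sum_ja_j'=T(1-S/\bar S)+\sum_ju_{jj}+\sum_{i\ne j}u_{ij}.$$
The first term has $L^1$ norm $O(1)$ by Cauchy–Schwarz. The second has $L^1$ norm $O(\mathbb E[S/\bar S])=O(1)$ by (4).

For the third, note that $q_i\circ\iota_j=q_i+\rho_{ij}x_j$, with $\rho_{ij}=\langle c_i,c_j\rangle/\|c_i\|^2\ge\rho$. Given $Z$, the variable $u_{ij}$ depends only on $x_i,x_j$ and has mean zero in $x_i$. Thus $\mathbb E[u_{ij}u_{i'j'}]=0$ unless $i'=i$ or $(i',j')=(j,i)$, and
$$\mathbb E\Big(\sum_{i\ne j}u_{ij}\Big)^2\le2\sum_{i\ne j}\mathbb Eu_{ij}^2+\sum_{i,j,k\text{ distinct}}\mathbb E|u_{ij}u_{ik}|.$$
By (4), the first sum is $O(\mathbb E[S^2/\bar S^2])=O(1)$. Let $\psi_{ij}=\psi_j\cdot(\psi_i\circ\iota_j)$. By the AM–GM inequality and symmetry in $j,k$, the second sum is at most a constant times
$$\sum_{i,j,k\text{ distinct}}\mathbb E\big[\psi_{ij}\,\psi_{ik}\,(\bar S\circ\iota_j)^{-2}\big].\tag{7}$$

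Only $\psi_{ik}$ depends on $x_k$. If it is nonzero, then $\langle q_k/\|q_k\|,x_k\rangle$ and $\langle x_i,x_k\rangle$ each lie in a union of two intervals of length $O(w)$. The second statement uses $\rho_{ik}\ge\rho$. For $d\ge4$, the projection of $x_k$ onto a plane has bounded density. Integrating over $x_k$ therefore replaces $\psi_{ik}$ by $O(w^2/\sin\angle(q_k,x_i))$. After applying (4), a term of (7) is at most a constant times
$$w^2\,\mathbb E\Big[\frac{\psi_i\psi_j\,\bar S^{-2}}{\sin\angle(q_k+\rho_{kj}x_j,\ x_i)}\Big].$$

Condition on $Z$, $x_j$ and $\langle q_i,x_i\rangle$, which determine the numerator. Where $\psi_i\neq0$, the vector $x_i$ is then uniform on a sphere of dimension $d-2\ge2$ and radius at least $\sqrt3/2$. On such a sphere, the inverse distance to any point has uniformly bounded mean. For unit $z$, we have $\sin\angle(z,x_i)\ge\min_\pm\|x_i\pm z\|/\sqrt2$, so the inverse sine also has bounded mean. Hence (7) is $O(\tau w^2\,\mathbb E[S^2/\bar S^2])=O(\tau w^2)$, which proves (6). ∎

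### A.5 Proof of Theorem 4.2

If $f$ is not skew, combine Theorem 3.1(b) with the first moment, whose error is $O(\log n)$.

For (b) with $d\ge4$, take $\tau=\lceil(n\log n)^{1/2}\rceil$. For $i,j\le\tau$, we have $\langle c_i,c_j\rangle\ge\sum_{t=\tau}^n\gamma_t^2\gtrsim\Lambda$. Now apply Theorem 3.5(c) and (1). For $d\in\{2,3\}$, apply Theorem 3.5(b) with $\tau=\lceil(n\log n)^{3/5}\rceil$.

The upper bound in (a) is Theorem 3.2. For the lower bound, we negate whole blocks of records.

**The data.** By Lemma A.3, there are unit vectors with $\sum_{l=1}^8v_l=0$ and $\Gamma=\sum_lf_o(v_l)>0$. Let $b=\lceil\Lambda\rceil$ and $N=\lfloor\sqrt n/b\rfloor$. Let $P_j$ be the stream that repeats $v_1,\dots,v_8$ exactly $b$ times in the $j$-th block of length $8b$ and is zero elsewhere. Put $X=\sum_{j\le N}s_jP_j$, with independent uniform signs $s_j$.

The matrix $AP_j$ is supported on block $j$, and its rows have norm at most $4$. Since $C=C^{-1}A$, the linear map $M\theta=C\sum_j\theta_jP_j$ has norm $O(\sqrt b)$. This is at most $\beta\sigma$ for a constant $\beta$. We can therefore generate $Y$ as
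$$Y=Mu+Z',\qquad u=s+\mathcal N(0,\beta^{-2}I),\qquad Z'\sim\mathcal N(0,\sigma^2I-\beta^{-2}MM^\top),$$
with independent noises.

**The flow.** Let $\iota_j$ negate $s_j$ while fixing $u$ and $Z'$. The variables $a_j=s_j-\mathbb E[s_j\mid u_j]$ form a flow. They are independent, centered and bounded by $2$. With $D=2b\Gamma$, we have $F-F\circ\iota_j=Ds_j$ for $t\ge8bN$. Hence
$$G=DN\,\mathbb E\operatorname{Var}(s_1\mid u_1)\gtrsim DN,\qquad V\le2\sqrt N.$$

To bound $\Delta_j$, negate the $8b$ records of block $j$ in order. Each intermediate stream $\tilde X$ differs from $X$ in some complete polygons and at most seven further records. Thus $\|C(\tilde X-X)\|_F\lesssim\sqrt b\lesssim\sigma$. The likelihood ratio between the corresponding laws of $Y$ has second moment $\exp(\|C(\tilde X-X)\|_F^2/\sigma^2)=O(1)$. The triangle inequality, Cauchy–Schwarz, Lemma A.1(a) and (1) now give
$$\mathbb E\Delta_j\lesssim b\sqrt{\eta_{8bN}}\lesssim N^{-1/2}.$$
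So $Q\lesssim\sqrt N$, and Lemma A.2 gives $D+\mathcal E\gtrsim D\sqrt N$. For large $n$, we conclude that $\mathrm{err}\gtrsim b\sqrt N\gtrsim n^{1/4}\log^{1/2}n$. ∎

## B Technical Proofs

**Proof of Lemma A.1.** For (a), the chain rule for KL divergence and Pinsker's inequality give $\mu^2/2\ge\mu_i^2/2+2\,\mathbb E\Delta^2$.

For (b), two laws at total variation distance $\Delta$ satisfy both $H_z\ge(1-z)_+$ and $H_z\ge\Delta-(z-1)_+$. Hence
$$H_z\ge(1-z)_++(\Delta-|1-z|)_+.$$
Apply this to the conditional outputs with $z=e^{\epsilon-\ell}$, and take expectations:
$$\mathbb E(\Delta-|1-e^{\epsilon-\ell}|)_+\le\delta-\delta_\epsilon(\mu_i)\le\mu\eta_i.$$
The event $|\ell-\epsilon|\le w$ has probability $O(w)$, and on it $|1-e^{\epsilon-\ell}|\le2w$. ∎

**Proof of Lemma A.2.** Take any $L>D+4\kappa\mathcal E$. At each point of the probability space, let $W$ be the mean under $K$ of $F-\hat F_t$ clipped to $[-L,L]$. Let $p$ be the probability under $K$ that $|F-\hat F_t|>L-D$.

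Exchanging $K$ and $K\circ\iota_j$ changes a clipped mean by at most $2L\Delta_j$. For a fixed output, the difference of the two clipped errors lies between $0$ and $F-F\circ\iota_j$. It equals the latter when $|F-\hat F_t|\le L-D$. Therefore
$$|(W-W\circ\iota_j)-(F-F\circ\iota_j)|\le2L\Delta_j+Dp.$$
The flow property gives $\sum_j\mathbb E[a_j(W-W\circ\iota_j)]=2\,\mathbb E[W\sum_ja_j]\le2LV$. Hence
$$G\le2L(V+Q)+D\,\mathbb E[p(S_1+S_2)].$$
By Markov's inequality, $(\mathbb Ep^2)^{1/2}\le\mathcal E/(L-D)\le1/(4\kappa)$. The last term is thus at most $G/2$, and $L\ge G/(4(V+Q))$. ∎

**Proof of Lemma A.3.** Identify the first two coordinates with $\mathbb C$. Put $r_\pm=\sqrt{r^2\pm s}$. For large $r$, there are unique angles $\theta_\pm,\beta_\pm\in(0,\pi)$ with
$$re^{\mathrm i\theta_\pm}=r_\pm+e^{\mathrm i\beta_\pm}.$$
They satisfy $\sin\beta_\pm=r\sin\theta_\pm$ and $\cos\beta_\pm=-(1\pm s)/(2r_\pm)$.

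Let $E_\pm$ be the path $re^{-\mathrm i\theta_\pm}\to r_\pm\to re^{\mathrm i\theta_\pm}$. Its steps are $-e^{-\mathrm i\beta_\pm}$ and $e^{\mathrm i\beta_\pm}$. Rotated copies of $E_+$ and $E_-$, taken in either order, lead from $re^{-\mathrm i(\theta_++\theta_-)}$ to $re^{\mathrm i(\theta_++\theta_-)}$. The polygon follows the route that starts with $E_+$ and returns along the other route. For odd $k$,
$$\sum_lv_l^k=4\big(\sin k\beta_+\sin k\theta_--\sin k\beta_-\sin k\theta_+\big).\tag{8}$$

Fix an odd $k\ge3$, and write $\sin k\beta=\sin\beta\cdot P(\sin^2\beta)$. The polynomial $P$ has degree $(k-1)/2$, and its roots $\sin^2(j\pi/k)$ all lie in $(0,1)$. Thus $P(0)\ne0$ and $P'(1)\ne0$. Put $u_\pm=\sin^2\beta_\pm$. For large $r$, (8) vanishes only if
$$P(u_+)/P(u_+/r^2)=P(u_-)/P(u_-/r^2).$$
As $r\to\infty$, we have $r^2(1-u_\pm)\to(1\pm s)^2/4$. So $u_+$ and $u_-$ are distinct and tend to $1$. The derivative of $P(u)/P(u/r^2)$ converges uniformly on $[0,1]$ to $P'(u)/P(0)$, which is nonzero near $1$. Hence (8) is nonzero for large $r$.

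Since $f$ is skew, $f_o$ has a nonzero component among the spherical harmonics of some odd degree $k\ge3$. Take $r$ large for this $k$. The continuous functions $\phi$ with $\sum_l\phi(Ov_l)=0$ for all $O$ form a closed subspace that is invariant under the orthogonal group. If it contained $f_o$, it would contain that component. By irreducibility, it would then contain all harmonics of degree $k$. These include the real and imaginary parts of $v\mapsto v^k$, contradicting that (8) is nonzero. ∎

**Proof of Lemma A.4.** Put $s_0=2\epsilon/\mu^2$, and fix $r_0\ge s_0+4$ large enough for Lemma A.3. By continuity, the Haar integral $\int\Gamma(r,s,O)^2dO$ is bounded below on a small rectangle around $(r_0,s_0)$. Let $\mathcal R$ be the part of this rectangle where $|\nu^2s/2-\epsilon|\le w$. For $\nu$ near $\mu$ and small $w$, its area is $\Theta(w)$.

Set $R=r_0-2$ and $R'=r_0+2$. On $\mathcal A$ we have $|2\langle q,x\rangle+1|\le s_0+1$, so $|\langle q,x\rangle|\le R/2$.

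Regard edge $l$ of the polygon as a pair $e_l=(\text{starting point},v_l)$, and let $\bar e_l$ be the reversed edge. Write $[e]$ for the point mass at $e$, and define the signed measure
$$\int_{\mathcal R}\int\Gamma(r,s,O)\sum_{l=1}^8\big([Oe_l]-[O\bar e_l]\big)\,dO\,dr\,ds.$$
It is supported on $\mathcal A$ and changes sign under $(q,x)\mapsto(q+x,-x)$. Its $q$-marginal is zero because the polygon is closed. The integral of $f_o(x)$ against it is $2\int_{\mathcal R}\int\Gamma^2\gtrsim w$.

It remains to show that this measure has a bounded density $\alpha$. The orbit of $(q,x)$ under the orthogonal group is determined by the pair $(\|q\|^2,\|q+x\|^2)$. Under $dq\,dx$, this pair has a density bounded below where $R\le\|q\|\le R'$ and $|\langle q,x\rangle|\le\|q\|/2$. For each of the sixteen directed edges, the pair is $(r^2,r^2\pm s)$ in some order. This is an injective function of $(r,s)$ with Jacobian determinant $\pm2r$. The image of $dO\,dr\,ds$ under each edge is invariant under the orthogonal group, so it is at most a constant times $dq\,dx$. Since $|\Gamma|\le8$, the density $\alpha$ exists and is bounded uniformly in $\nu$ and $w$. ∎
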